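# Local Self-Joins Suffice: Counting Minimal Supports under Bounded Joint Width and Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sums of minimal supports (WSMS) quantify the responsibility of a database fact for a query answer, and are computed by counting minimal supports by size. Bienvenu, Figueira and Lafourcade proved this task tractable in combined complexity for conjunctive queries of bounded generalized hypertree width and bounded self-join width. The second condition confines all self-joins to a constant number of terms. We prove tractability under two strictly weaker, local conditions: bounded *joint width* and bounded *ambiguity*. They allow every atom of an arbitrarily large query to take part in a self-join. Given a joint decomposition of width $k$ and ambiguity $a$, our algorithm runs in time $n^{O(ka)}$, and under the Exponential Time Hypothesis this exponent is optimal up to a constant factor. If either condition is dropped, the problem is #P-hard. We also answer two questions of the same authors. The variant of their theorem based on unifiable atoms holds in arity at most two, but fails in arity four unless FP = #P. Deciding whether a query has as many homomorphisms as minimal supports on every database is coNP-complete.

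## 1 Introduction

A minimal support of a Boolean query is an inclusion-minimal set of facts on which the query holds. Bienvenu, Figueira and Lafourcade [BFL25] use these sets to explain query answers: a fact is scored by a weighted sum over the minimal supports that contain it. The resulting WSMS measures are Shapley values of suitable games. For polynomial-time weights, they have polynomial data complexity on all unions of conjunctive queries.

Combined complexity is more delicate. The homomorphisms of a tree-like conjunctive query (CQ) are easy to count. In the presence of self-joins, however, the image of a homomorphism need not be minimal, and several homomorphisms may have the same image. Counting minimal supports is in fact #P-hard for acyclic CQs [BFL25, Theorem 30]. The main tractability theorem of that paper [BFL25, Theorem 47] gives a polynomial-time algorithm when both the generalized hypertree width and the *self-join width* are bounded. The latter is the total number of terms in *mergeable* atoms, that is, atoms that can match the same fact as another atom.

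Self-join width is a global measure. It is unbounded on chain queries in which each relation name is used twice in a row, and even on queries with a single self-join between two wide atoms. This raises the question of whether self-joins must really be few, or whether it is enough that they be local.

### 1.1 Contributions

Our first contribution is a pair of local parameters. The *joint width* is the fractional hypertree width obtained when each atom must also share a bag with the relevant variables of the atoms it can merge with. The *ambiguity* is the largest number of facts to which one atom can be sent by homomorphisms into one homomorphic image of the query.

Our main contribution is a *tractability theorem*: minimal supports can be counted by size in polynomial time on every class of CQs with bounded joint width and bounded ambiguity (Theorem 8). This strictly extends [BFL25, Theorem 47]. Given a joint decomposition of width $k$ and ambiguity $a$, the running time is $n^{O(ka)}$ (Theorem 9).

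We complement this with *lower bounds*. Neither parameter suffices alone unless FP = #P (Theorem 4 and Proposition 20), and the exponent $ka$ is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem 21). We also obtain a polynomial-time/#W[1]-hard dichotomy for classes of constant-free CQs defined by a recursively enumerable, subgraph-closed class of self-join graphs (Theorem 19).

Finally, we answer *two open questions*. The first asks whether the original theorem survives when mergeable atoms are replaced by unifiable ones [BFL25, Remark 45 and Section 9]. It does in arity at most two (Corollary 18). In general, counting is #P-hard even for acyclic queries with no unifiable atoms (Theorem 4). The second asks for the complexity of testing whether homomorphisms and minimal supports are equinumerous on all databases [BFL25, Open Question 44]. This problem is coNP-complete (Proposition 6).

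### 1.2 Relation to Earlier Work

Numbered references to [BFL25] are to its extended version. Its tractability theorem is applied to queries with negation in [BFL26a]. A finer, but still global, self-join width is introduced in [BFL26b] in order to decide whether a fact belongs to some minimal support. We borrow the set of variables defined there, and our counting algorithm covers that finer width too (Corollary 17).

Our algorithm reduces the problem to counting the answers of a tree-shaped query with projections, which is #P-hard in general [PS13]. Pichler and Skritek [PS13] and Greco and Scarcello [GS14] obtain tractability when an assignment to the free variables *of a bag* has few extensions within that bag. For automata with boundedly many accepting runs per word, one can count by tracking tuples of runs, an idea going back to Stearns and Hunt [SH85]; see also [AMRS25]. Our Lemma 11 is in the same spirit. It only needs the witnesses of each *complete* answer to have few restrictions to each separator, so their total number may be exponential.

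## 2 Preliminaries

A *term* is a variable or a constant. An *atom* $\alpha$ is a relation name applied to a tuple of terms, the $i$-th of which is $\alpha[i]$. A *fact* is an atom without variables, and a *database* is a finite set of facts. We identify a Boolean CQ $q$ with its finite, non-empty set of atoms.

A *valuation* $h$ maps $\mathrm{vars}(q)$ to constants and fixes all constants. It is a *homomorphism* to $D$ if its image $h(q)=\{h(\alpha):\alpha\in q\}$ is contained in $D$. The *minimal supports* of $q$ in $D$ are the inclusion-minimal images of homomorphisms. We denote their number by $\#^{\rm ms}_q(D)$ and put
$$P_{q,D}(Z)=\sum_{M\text{ minimal support of }q\text{ in }D} Z^{|M|}.$$
A class $\mathcal C$ of CQs is *tractable* if $P_{q,D}$ can be computed in polynomial time from $q\in\mathcal C$ and $D$. As in [BFL25], membership in $\mathcal C$ is a promise.

The WSMS score of a fact $\mu$ for a weight function $w$ is $\sum_{M\ni\mu}w(|M|,|D|)$, summed over minimal supports. It is set to $0$ if a designated set $D_x\subseteq D$ of exogenous facts already satisfies $q$. The score can be read from $P_{q,D}-P_{q,D\setminus\{\mu\}}$ and $P_{q,D_x}$. On a tractable class it is therefore computable in polynomial time whenever $w$ is [BFL25, Lemma 16]. Conversely, for $w(j,n)=1/j$ and $D_x=\emptyset$, the scores sum to $\#^{\rm ms}_q(D)$, so our counting lower bounds apply to this measure.

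Hardness of counting problems is under Turing reductions. We use the #P-hardness of counting vertex covers, that is, of counting models of monotone 2-CNFs [Val79].

**Self-joins.** Distinct atoms $\alpha,\beta$ are *mergeable* if $g(\alpha)=h(\beta)$ for some valuations $g,h$. They are *unifiable* if this is possible with $g=h$. Both properties can be tested in polynomial time by unification. The *self-join width* of $q$ is the number of terms occurring in atoms that are mergeable with another atom of $q$. The *unifiable width* is defined in the same way with unifiable atoms.

Let $N(\alpha)$ consist of $\alpha$ and the atoms of $q$ mergeable with it. A variable $x$ is *exposed* if $x=\alpha[i]\ne\beta[i]$ for some $i$ and some mergeable $\alpha,\beta\in q$. We write $V_q$ for the set of exposed variables. Its size is the refined width of [BFL26b, Definition 4.3], and is at most the self-join width.

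**Decompositions.** A *tree decomposition* of a hypergraph is a tree with a bag $\chi(t)$ of vertices at each node $t$, such that each hyperedge lies in a bag and the nodes containing any given vertex form a subtree. The hypergraph of $q$ has the hyperedges $\mathrm{vars}(\alpha)$.

For $X\subseteq\mathrm{vars}(q)$, let $\rho^*(X)$ be the least total weight of a non-negative weighting of the atoms in which each $x\in X$ lies in atoms of total weight at least $1$. The *width* of a decomposition is $\max_t\rho^*(\chi(t))$. The least width is the *fractional hypertree width* $\mathrm{fhw}(q)$, which is at most the generalized hypertree width. The same definitions apply to arbitrary hypergraphs.

We write $f{\restriction}X$ for the restriction of an assignment to $X$, and extend this notation to sets of assignments. We need two known results.

**Fact 1** ([GM14]). *Let $X\subseteq \mathrm{vars}(q)$ and $m\ge1$. For each $\alpha\in q$, let $L_\alpha$ be a set of at most $m$ assignments of $X\cap\mathrm{vars}(\alpha)$. At most $m^{\rho^*(X)}$ assignments of $X$ restrict to a member of $L_\alpha$ for every $\alpha$. They can be listed in time polynomial in $m^{\rho^*(X)}$ and the input size.*

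**Fact 2** ([Mar10]). *For each fixed $k\ge1$, given a hypergraph of fractional hypertree width at most $k$, a tree decomposition of width $O(k^3)$ can be computed in polynomial time.*

## 3 Homomorphisms versus Minimal Supports

We first show that the relaxation suggested in [BFL25] does not work in general. We then introduce the first of our two parameters.

### 3.1 Hardness Results for Non-Unifiable Queries

**Example 3.** Let $0,1$ be constants, and consider the following four triples of terms.

| | $\mathbf t_1=(x,1,0)$ | $\mathbf t_2=(1,y,x)$ | $\mathbf t_3=(y,0,1)$ | $\mathbf t_4=(0,x,y)$ |
|---|---|---|---|---|
| $(x,y)\mapsto(0,1)$ | $\mathbf w_1=010$ | $\mathbf w_2=110$ | $\mathbf w_3=101$ | $\mathbf w_4=001$ |
| $(x,y)\mapsto(1,0)$ | $\mathbf w_2$ | $\mathbf w_3$ | $\mathbf w_4$ | $\mathbf w_1$ |

No two triples are unifiable. Unifying $\mathbf t_1$ with $\mathbf t_2$ or $\mathbf t_4$ forces both $x=0$ and $x=1$. Unifying $\mathbf t_3$ with $\mathbf t_2$ or $\mathbf t_4$ does the same to $y$. The two remaining pairs have distinct constants in a common position.

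The displayed valuations are the only ones that send all four triples into $\{\mathbf w_1,\dots,\mathbf w_4\}$, since $x=y\in\{0,1\}$ sends $\mathbf t_2$ to $100$ or $111$. Thus the query $\{R(\mathbf t_i)\}_{i\le4}$ has two homomorphisms to the database $\{R(\mathbf w_i)\}_{i\le4}$, but only one minimal support. △

By attaching further variables to these triples, we can make the coincidence of two images depend on an arbitrary set of equalities.

**Theorem 4.** *Counting minimal supports is #P-hard for CQs of unifiable width $0$ in which each relation name occurs at most four times. This holds for acyclic queries of arity at most $5$, and for queries of generalized hypertree width at most $2$ and arity at most $4$.*

*Proof.* Let $G=(V,E)$ be a graph without isolated vertices. The query $q$ has the variables $x,y$, a variable $z_v$ for each $v\in V$, and a variable $z_{e,v}$ whenever $v\in e\in E$. Its atoms are:

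- $E_e(\mathbf t_i,z_{e,u},z_{e,v})$ for each edge $e=\{u,v\}$ and each $i\le4$;
- $R_{e,v}(\mathbf t_1,z_{e,v})$, $R_{e,v}(\mathbf t_2,z_{e,v})$, $R_{e,v}(\mathbf t_3,z_v)$ and $R_{e,v}(\mathbf t_4,z_v)$ whenever $v\in e$.

By Example 3, no two atoms are unifiable. The maximal hyperedges are the sets $\{x,y,z_{e,u},z_{e,v}\}$ and $\{x,y,z_v\}$. Any two of them meet exactly in $\{x,y\}$, so $q$ is acyclic.

The database $D$ contains all facts $E_e(\mathbf w_i,c,c')$ with $(c,c')\in\{(0,1),(1,0),(1,1)\}$, and all facts $R_{e,v}(\mathbf w_i,c)$ with $c\in\{0,1\}$. Each homomorphism $h$ has a *type* $(h(x),h(y))\in\{(0,1),(1,0)\}$, and there are $3^{|E|}2^{|V|}$ homomorphisms of each type. Every image contains exactly one fact for each relation name and each prefix $\mathbf w_i$. Hence all images are minimal, and a homomorphism is determined by its type and its image.

Let $h$ have type $(0,1)$ and $g$ have type $(1,0)$. They produce the same $E_e$-facts exactly when they agree on $z_{e,u}$ and $z_{e,v}$. The last entries of their $R_{e,v}$-facts, listed by prefix $\mathbf w_1,\dots,\mathbf w_4$, are
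$$h(z_{e,v}),\,h(z_{e,v}),\,h(z_v),\,h(z_v)\qquad\text{and}\qquad g(z_v),\,g(z_{e,v}),\,g(z_{e,v}),\,g(z_v).$$
These lists coincide exactly when $h(z_{e,v})=h(z_v)=g(z_{e,v})=g(z_v)$. The images produced by both types therefore correspond bijectively to the vertex covers of $G$, and
$$\#^{\rm ms}_q(D)=2\cdot3^{|E|}2^{|V|}-\#\{\text{vertex covers of }G\}.$$

For arity $4$, delete the first three positions of each relation $E_e$ in both $q$ and $D$. The count is unchanged, and each bag $\{x,y,z_{e,u},z_{e,v}\}$ is covered by two atoms. ∎

**Remark 5.** Example 3 contradicts [BFL25, Proposition 38], which equates the numbers of homomorphisms and minimal supports for queries without unifiable atoms. By Theorem 4, its consequence [BFL25, Corollary 40] also fails unless FP = #P. The proof of that proposition packs the query into two atoms $\alpha,\beta$ and uses both $h_1(\alpha)=h_2(\beta)$ and $h_1(\beta)=h_2(\alpha)$. The second equality can fail when the permutation of atoms is not an involution. The statement of [BFL25, Theorem 47] is unaffected. △

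### 3.2 Ambiguity

For valuations $g,h$, write $g\sqsubseteq h$ if $g(q)\subseteq h(q)$. The *ambiguity* of a set $X$ of variables, and that of $q$, are
$$\mathrm{amb}(X)=\max_h\big|\{g{\restriction}X: g\sqsubseteq h\}\big|,\qquad \mathrm{amb}(q)=\max_{\alpha\in q}\mathrm{amb}(\mathrm{vars}(\alpha)).$$
If $g\sqsubseteq h$ then $g(\alpha)\in h(N(\alpha))$, so
$$\mathrm{amb}(q)\le\max_{\alpha\in q}|N(\alpha)|.\tag{1}$$

Bounded ambiguity does not bound the number of homomorphisms per support. For instance, $\{S_i(u_i,v_i),S_i(v_i,u_i):i\le m\}$ has ambiguity $2$, yet one minimal support can be the image of $2^m$ homomorphisms.

**Proposition 6.** *A CQ $q$ has as many homomorphisms as minimal supports on every database if and only if $\mathrm{amb}(q)=1$. Deciding this is coNP-complete, even for constant-free queries of arity at most $4$.*

*Proof.* We have $\mathrm{amb}(q)=1$ exactly when $g\sqsubseteq h$ implies $g=h$. In that case, distinct homomorphisms have incomparable images, and the two counts agree.

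Otherwise, take $g\sqsubseteq h$ with $g\neq h$, and let $D=h(q)$. Either $h(q)$ is not minimal, or it is the image of both $g$ and $h$. Since every minimal support is an image, $D$ has more homomorphisms than minimal supports. Such a pair $g,h$ can be guessed over the constants of $q$ and $|\mathrm{vars}(q)|$ fresh ones, so the problem is in coNP.

For hardness, we reduce from 2-colourability of 3-uniform hypergraphs, which is NP-complete [Lov73]. Treat the vertices as variables, and let $x,y$ be fresh variables. The query has the atoms:

- $R(x,y)$, $R(y,x)$, and $U_u(u)$ for each vertex $u$;
- for each hyperedge $e=\{u,v,w\}$, the atom $E_e(x,u,v,w)$ and all atoms $E_e(\mathbf t)$ where $\mathbf t\in\{x,y\}^4$ and the last three entries of $\mathbf t$ are not all equal.

Suppose that $g\sqsubseteq h$ and $g\ne h$. The $U$-atoms force $g$ and $h$ to agree on the vertices. The $R$-atoms then force $g(x)=h(y)\ne h(x)=g(y)$. Thus $g(E_e(x,u,v,w))$ must be some $h(E_e(\mathbf t))$ with $\mathbf t\in\{x,y\}^4$. It follows that $h$ colours every hyperedge with exactly the two colours $h(x)$ and $h(y)$.

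Conversely, take a proper colouring with colours $0,1$. Extend it to $h$ by $(x,y)\mapsto(0,1)$ and to $g$ by $(x,y)\mapsto(1,0)$. Then $g\neq h$ and $g(q)=h(q)$. ∎

## 4 Conjunctive Queries with Local Self-Joins

### 4.1 Joint Decompositions

The *block* of an atom $\alpha$ is $B(\alpha)=V_q\cap\mathrm{vars}(N(\alpha))$. It contains the variables needed to compare $\alpha$ with the atoms it can merge with.

**Lemma 7.**

1. *If $g\sqsubseteq h$, then $g$ and $h$ agree outside $V_q$.*
2. *Suppose that $g,h$ agree outside $V_q$ and that $\beta\in N(\alpha)$. Whether $g(\alpha)=h(\beta)$ can be decided in polynomial time from $q$, $g{\restriction}B(\alpha)$ and $h{\restriction}B(\alpha)$.*

*Proof.* Let $\beta\in N(\alpha)$. At each position $i$, either $\alpha[i]$ and $\beta[i]$ are the same unexposed variable, or each of them is a constant or a member of $B(\alpha)$. This proves the second item.

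For the first, let $x=\alpha[i]$ be unexposed, and choose $\beta\in q$ with $g(\alpha)=h(\beta)$. Then $\beta\in N(\alpha)$, so $\beta[i]=x$ and $g(x)=h(x)$. ∎

A *joint decomposition* of $q$ is a rooted tree decomposition of $q$ with at most two children per node, together with a *home* node for each atom $\alpha$ whose bag contains $B(\alpha)$. The *joint width* $\mathrm{jw}(q)$ is the least width of a joint decomposition. The bound on the number of children does not affect this number, since bags can be duplicated.

For a node $t$, let $\mathrm{cut}(t)$ be the set of variables in $B(\alpha)\cap B(\beta)$ for some $\alpha$ homed inside the subtree rooted at $t$ and some $\beta$ homed outside it. The *ambiguity of the decomposition* is $\max_t\mathrm{amb}(\mathrm{cut}(t))$.

We can now state the main result and its quantitative form.

**Theorem 8.** *Every class of CQs with bounded joint width and bounded ambiguity is tractable. On such a class, every WSMS with a polynomial-time weight function can be computed in polynomial time.*

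**Theorem 9.** *Suppose we are given a CQ $q$, a database $D$, integers $k,a\ge1$, and a joint decomposition of $q$ of width at most $k$ and ambiguity at most $a$. Then $P_{q,D}$ can be computed in time $n^{O(ka)}$, where $n$ is the size of the input.*

Theorem 8 contains [BFL25, Theorem 47]. Indeed, suppose that $q$ has generalized hypertree width $k$ and self-join width $\ell\ge 1$. Adding $V_q$ to every bag gives $\mathrm{jw}(q)\le k+\ell$. By Lemma 7, a valuation $g\sqsubseteq h$ is determined by its values on $V_q$. These values are $h$-images of the $\ell$ terms of mergeable atoms, so $\mathrm{amb}(q)\le\ell^\ell$. For $\ell=0$ we have $\mathrm{jw}(q)\le k$ and $\mathrm{amb}(q)=1$. The following example shows that the containment is strict.

**Example 10.** Let
$$q_m=\{R_i(x_{2i-2},x_{2i-1}),\ R_i(x_{2i-1},x_{2i}) : 1\le i\le m\}.$$
The bags $\{x_{2i-2},x_{2i-1},x_{2i}\}$ show that $\mathrm{jw}(q_m)\le2$, and (1) gives $\mathrm{amb}(q_m)\le2$. However, all $2m+1$ variables are exposed, and every atom is unifiable with another. Since $q_m$ is a core, every equivalent CQ contains a copy of it. The self-join width, its refinement $|V_q|$, and the unifiable width are thus unbounded on these queries, even up to equivalence. △

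### 4.2 Counting Answers with Few Local Witnesses

We first prove a counting lemma that does not mention supports. A *tree system* consists of:

- a rooted tree with at most two children per node;
- a set $X_t$ of variables at each node $t$, such that the nodes containing any given variable form a subtree;
- an explicitly listed set $R_t$ of assignments of $X_t$ for each $t$;
- a set $Y\subseteq\bigcup_tX_t$ of *visible* variables;
- a weight $\omega_t(f)\in\mathbb N$, written in unary, for each $t$ and each $f\in R_t{\restriction}(X_t\cap Y)$.

A *solution* is an assignment of all variables whose restriction to each $X_t$ lies in $R_t$. An *answer* is the restriction $h$ of a solution to $Y$, and its weight is $\omega(h)=\sum_t\omega_t(h{\restriction}(X_t\cap Y))$.

Let $\mathrm{sep}(t)$ be the intersection of $X_t$ with the set at the parent of $t$, with $\mathrm{sep}(t)=\emptyset$ at the root. The system is *$b$-thin* if, for every answer $h$ and node $t$, the solutions extending $h$ have at most $b$ distinct restrictions to $\mathrm{sep}(t)$.

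**Lemma 11.** *Given $b\ge1$ and a $b$-thin tree system of size $L\ge2$, the polynomial $\sum_{h\text{ answer}}Z^{\omega(h)}$ can be computed in time $L^{O(b)}$.*

Thinness only constrains complete solutions. A subtree may admit many partial solutions, so the usual subset construction can still be exponential. We use instead a signed sum in which large sets never occur.

*Proof.* We write $[\,\cdot\,]$ for the $0/1$ value of a statement, and $R_t[f]$ for the members of $R_t$ that agree with an assignment $f$ of visible variables. For every $J\subseteq R_t$ and every non-empty set $P$ of assignments of $\mathrm{sep}(t)$,
$$\sum_{S\subseteq J,\ S{\restriction}\mathrm{sep}(t)=P}(-1)^{|S|-|P|}=\big[P\subseteq J{\restriction}\mathrm{sep}(t)\big].\tag{2}$$
To see this, let $J_p$ be the set of extensions of $p$ in $J$. The left side is the product over $p\in P$ of $\sum_{\emptyset\ne S_p\subseteq J_p}(-1)^{|S_p|-1}$, and each such factor equals $[J_p\neq\emptyset]$.

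A *family* chooses a non-empty set $S_t\subseteq R_t$ for each node $t$, subject to two conditions:

- all members of $S_t$ agree on $X_t\cap Y$;
- $S_s{\restriction}\mathrm{sep}(s)=S_t{\restriction}\mathrm{sep}(s)$ whenever $s$ is a child of $t$.

The visible values agree along the edges of the tree, so they define an assignment of $Y$, the *visible part* of the family. The *sign* of the family is $\prod_t(-1)^{|S_t|-|S_t{\restriction}\mathrm{sep}(t)|}$. Families on a subtree are defined in the same way.

**Claim 12.** *For every assignment $h$ of $Y$, the signs of the families with visible part $h$ sum to $[h\text{ is an answer}]$.*

*Proof.* Define from the leaves upwards
$$J_t=\{r\in R_t[h]: r{\restriction}\mathrm{sep}(s)\in I_s\text{ for each child }s\},\qquad I_t=J_t{\restriction}\mathrm{sep}(t).$$
Since the occurrences of each variable are connected, $h$ is an answer exactly when $I_{\rm root}\neq\emptyset$.

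For non-empty $P$, let $F_t(P)$ be the sum of the signs of those families on the subtree at $t$ that agree with $h$ and satisfy $S_t{\restriction}\mathrm{sep}(t)=P$. Then
$$F_t(P)=\sum_{S\subseteq R_t[h],\ S{\restriction}\mathrm{sep}(t)=P}(-1)^{|S|-|P|}\prod_{s\text{ child of }t}F_s(S{\restriction}\mathrm{sep}(s)).$$
We show by induction that $F_t(P)=[P\subseteq I_t]$. By the induction hypothesis, the product over the children equals $[S\subseteq J_t]$. Equation (2) then completes the step. The claim is the case where $t$ is the root and $P$ consists of the empty assignment. ◁

**Claim 13.** *Every family satisfies $|S_t{\restriction}\mathrm{sep}(t)|\le b$ for all $t$.*

*Proof.* Let $h$ be the visible part of the family, and let $r\in S_t$. Moving away from $t$, the second condition on families lets us choose in each $S_s$ a member that agrees with the one chosen at the preceding node. These choices form a solution that extends both $r$ and $h$. The bound now follows from thinness. ◁

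By Claim 12, the required polynomial is the sum, over all families, of the sign times $Z^{\omega(h)}$, where $h$ is the visible part. By Claim 13, we may restrict every separator to sets of at most $b$ assignments.

Call $P$ *small for $t$* if $P\subseteq R_t{\restriction}\mathrm{sep}(t)$ and $1\le|P|\le b$. For a node $t$ with children $s_1,\dots,s_d$ and a small set $P$, compute
$$G_t(P)=\sum_{f}Z^{\omega_t(f)}\sum_{P_1,\dots,P_d}c_t(f,P,P_1,\dots,P_d)\prod_{i=1}^dG_{s_i}(P_i).$$
Here $f$ ranges over $R_t{\restriction}(X_t\cap Y)$, and $P_i$ over the sets that are small for $s_i$. The coefficient $c_t$ is the sum of $(-1)^{|S|-|P|}$ over all $S\subseteq R_t[f]$ with $S{\restriction}\mathrm{sep}(t)=P$ and $S{\restriction}\mathrm{sep}(s_i)=P_i$ for every $i$. Unfolding the recurrence shows that its value at the root is the required sum.

The coefficients can be computed without enumerating $S$. Put
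$$J(Q_1,\dots,Q_d)=\{r\in R_t[f]:r{\restriction}\mathrm{sep}(s_i)\in Q_i\text{ for all }i\}.$$
Inclusion–exclusion and (2) give
$$c_t(f,P,P_1,\dots,P_d)=\sum_{Q_1\subseteq P_1,\dots,Q_d\subseteq P_d}(-1)^{\sum_i|P_i\setminus Q_i|}\,\big[P\subseteq J(Q_1,\dots,Q_d){\restriction}\mathrm{sep}(t)\big].$$
Since $d\le2$, this sum has at most $4^b$ terms. Each node has at most $(L+1)^b$ small sets. The polynomials $G_t(P)$ have degree at most $L$, and their coefficients have absolute value at most $2^{\sum_t|R_t|}\le2^L$. The total time is therefore $L^{O(b)}$. ∎

### 4.3 Proof of the Main Theorems

*Proof of Theorem 9.* We may assume that $D\neq\emptyset$. List the atoms as $\alpha_1,\dots,\alpha_m$ following a preorder traversal of their homes. Fix an order on the constants, and order the assignments of each block lexicographically. The *key* of a valuation $h$ is the sequence $(h{\restriction}B(\alpha_1),\dots,h{\restriction}B(\alpha_m))$. Keys are also compared lexicographically.

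We say that $g$ *beats* $h$ if $g\sqsubseteq h$ and either $g(q)\ne h(q)$ or $g$ has a smaller key than $h$. The proof rests on three facts.

1. The unbeaten homomorphisms are in bijection with the minimal supports (Claim 14).
2. The homomorphisms, weighted by $|h(q)|$, are the answers of a $1$-thin tree system (Claim 15).
3. The beaten homomorphisms, with the same weights, are the answers of a $4a$-thin tree system (Claim 16).

Both systems will be constructible in time $n^{O(k)}$. By the first fact,
$$P_{q,D}(Z)=\sum_{h\text{ homomorphism}}Z^{|h(q)|}-\sum_{h\text{ beaten homomorphism}}Z^{|h(q)|}.$$
By the other two and Lemma 11, both sums can be computed in time $n^{O(ka)}$. It remains to prove the three claims.

**Claim 14.** *The map $h\mapsto h(q)$ is a bijection from the unbeaten homomorphisms to the minimal supports.*

*Proof.* If $h(q)$ is not minimal, it properly contains some $g(q)$, and then $g$ beats $h$. Now let $M$ be a minimal support. Every valuation whose image is contained in $M$ has image $M$. These valuations agree outside $V_q$ by Lemma 7, and the blocks cover $V_q$, so their keys are distinct. Exactly one of them is unbeaten, namely the one with the least key. ◁

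For $X\subseteq\mathrm{vars}(q)$, let $\mathrm{Sol}(X)$ be the set of assignments $f$ of $X$ such that, for every atom $\alpha$, the restriction $f{\restriction}(X\cap\mathrm{vars}(\alpha))$ extends to a valuation sending $\alpha$ into $D$. If $X$ is contained in a bag, Fact 1 shows that $|\mathrm{Sol}(X)|\le|D|^k$ and that $\mathrm{Sol}(X)$ can be listed in time $n^{O(k)}$.

**Claim 15.** *One can construct in time $n^{O(k)}$ a $1$-thin tree system whose answers are the homomorphisms $h$ to $D$, with $\omega(h)=|h(q)|$.*

*Proof.* Take $X_t=\chi(t)$ and $R_t=\mathrm{Sol}(\chi(t))$, and make all variables visible. The system is then $1$-thin. The variables of each atom lie in a bag, so the solutions are exactly the homomorphisms.

Call $\alpha_i$ *first* for $h$ if there is no $\alpha_j\in N(\alpha_i)$ with $j<i$ and $h(\alpha_j)=h(\alpha_i)$. Distinct atoms with the same image are mergeable, so exactly $|h(q)|$ atoms are first. By Lemma 7 with $g=h$, whether $\alpha_i$ is first depends only on $h{\restriction}B(\alpha_i)$. We let $\omega_t$ count the first atoms homed at $t$. ◁

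**Claim 16.** *One can construct in time $n^{O(k)}$ a $4a$-thin tree system whose answers are the beaten homomorphisms $h$ to $D$, with $\omega(h)=|h(q)|$.*

*Proof.* We use the monoid $\{\mathsf{eq},\mathsf{lt},\mathsf{gt},\mathsf{miss}\}$. A product equals $\mathsf{miss}$ if one of its factors does. Otherwise, it equals its first factor different from $\mathsf{eq}$, or $\mathsf{eq}$ if there is none.

Let $g,h$ agree outside $V_q$. The *status* of an atom $\alpha$ is $\mathsf{miss}$ if $h(\alpha)\notin g(N(\alpha))$. Otherwise, it is $\mathsf{lt}$, $\mathsf{eq}$ or $\mathsf{gt}$ according to whether $g{\restriction}B(\alpha)$ is smaller than, equal to or greater than $h{\restriction}B(\alpha)$.

The product of the statuses of $\alpha_1,\dots,\alpha_m$ is $\mathsf{miss}$ exactly when $h(q)\not\subseteq g(q)$. In all other cases it records the comparison of the two keys. Hence $g$ beats $h$ if and only if

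- (a) $g(\alpha)\in h(N(\alpha))$ for every atom $\alpha$, and
- (b) the product of the statuses is $\mathsf{miss}$ or $\mathsf{lt}$.

By Lemma 7, both condition (a) for $\alpha$ and the status of $\alpha$ can be computed from the restrictions of $g$ and $h$ to $B(\alpha)$.

For $x\in V_q$, let $T_x$ be the smallest subtree containing the homes of all atoms whose block contains $x$. Put $\gamma(t)=\{x\in V_q:t\in T_x\}$. Since the bags containing $x$ form a subtree, $\gamma(t)\subseteq\chi(t)$. Moreover, $\gamma(t)$ contains the block of every atom homed at $t$, and $\gamma(t)\cap\gamma(t')=\mathrm{cut}(t)$ when $t'$ is the parent of $t$.

The visible variables of the system are those of $q$, and they carry $h$. The other variables are a copy $x'$ of each $x\in V_q$, which carries $g(x)$, and a monoid-valued variable $\sigma_t$ for each node $t$. Set
$$X_t=\chi(t)\cup\{x':x\in\gamma(t)\}\cup\{\sigma_t\}\cup\{\sigma_s:s\text{ child of }t\}.$$
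An assignment of $X_t$ belongs to $R_t$ if:

- its $h$-part lies in $\mathrm{Sol}(\chi(t))$ and its $g$-part lies in $\mathrm{Sol}(\gamma(t))$;
- condition (a) holds for the atoms homed at $t$;
- $\sigma_t$ is the product, in order, of the statuses of the atoms homed at $t$, followed by the values $\sigma_s$ of the children of $t$;
- $\sigma_t\in\{\mathsf{miss},\mathsf{lt}\}$ if $t$ is the root.

Then $|R_t|\le16|D|^{2k}$, and $R_t$ can be listed in time $n^{O(k)}$. The weights are those of Claim 15.

A solution determines a homomorphism $h$ and an assignment of $V_q$. Extending the latter by $h$ outside $V_q$ gives a valuation $g$ that satisfies (a) and (b), so $g$ beats $h$. Conversely, suppose that $g$ beats a homomorphism $h$. Then $g$ is itself a homomorphism, and it agrees with $h$ outside $V_q$ by Lemma 7. The pair therefore yields a solution, in which $\sigma_t$ is the product of the statuses of the atoms homed in the subtree at $t$.

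Finally, the non-visible variables of $\mathrm{sep}(t)$ are $\sigma_t$ and the copies of the variables in $\mathrm{cut}(t)$. Every solution satisfies $g\sqsubseteq h$. For fixed $h$, these variables thus take at most $4\cdot\mathrm{amb}(\mathrm{cut}(t))\le4a$ joint values. ◁

This completes the proof of Theorem 9. ∎

*Proof of Theorem 8.* Let $k,a\ge1$ bound the joint width and the ambiguity on the class, and let $q$ belong to it. Consider the hypergraph $H$ whose hyperedges are the sets $\mathrm{vars}(\alpha)$ and $B(\alpha)$. A joint decomposition of width at most $k$ shows both that $\mathrm{fhw}(H)\le k$ and that $\rho^*(e)\le k$ for every hyperedge $e$ of $H$.

By Fact 2, we can compute a tree decomposition of $H$ whose bags have fractional covers of weight $O(k^3)$ by hyperedges of $H$. Replacing each hyperedge by a fractional cover with atoms shows that every bag satisfies $\rho^*(\chi(t))\le k'$, for an integer $k'=O(k^4)$. Root the tree, duplicate bags so that each node has at most two children, and choose a home for each atom.

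It remains to bound the ambiguity of this joint decomposition. Fix a valuation $h$ and a subset $X$ of a bag. The sets $L_\alpha=\{g{\restriction}(X\cap\mathrm{vars}(\alpha)):g\sqsubseteq h\}$ have at most $a$ elements each, so Fact 1 gives $\mathrm{amb}(X)\le a^{k'}$. As $\mathrm{cut}(t)\subseteq\chi(t)$, Theorem 9 applies with the constants $k'$ and $a^{k'}$. ∎

### 4.4 Some Tractable Classes

Ambiguity is hard to compute by Proposition 6, but the algorithm only needs an upper bound. Such bounds often follow from the syntax of the query.

The *self-join graph* $G_q$ of a constant-free CQ has vertex set $\mathrm{vars}(q)$. Two distinct variables are adjacent if they occur in the same atom or in two atoms with the same relation name.

**Corollary 17.** *A class of CQs is tractable in each of the following cases.*

1. *Both $\mathrm{fhw}(q)$ and $|V_q|$ are bounded.*
2. *Both $\mathrm{jw}(q)$ and $\max_\alpha|N(\alpha)|$ are bounded. In particular, this holds if $\mathrm{fhw}(q)$ and the number of mergeable atoms are bounded, whatever their arity.*
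3. *The queries are constant-free and the treewidth of $G_q$ is bounded.*

*Proof.* (1) Compute a decomposition by Fact 2, add $V_q$ to every bag, and home all atoms at the root. All cuts are empty, so Theorem 9 applies with $a=1$.

(2) Combine inequality (1) with Theorem 8. For the special case, add the variables of all mergeable atoms to every bag.

(3) Let $G_q$ have treewidth less than $w$. The variables occurring with any one relation name form a clique. There are thus at most $w$ of them, and they share a bag in every tree decomposition of $G_q$. Hence $\mathrm{jw}(q)\le w$. If $g\sqsubseteq h$, then $g$ maps each such clique into its own $h$-image, so $\mathrm{amb}(q)\le w^w$. ∎

We can also prove the unifiable variant of the original theorem on binary signatures, in contrast with Theorem 4.

**Corollary 18.** *Every class of CQs of arity at most $2$ with bounded fractional hypertree width and bounded unifiable width is tractable.*

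*Proof.* Let $U$ be the set of terms in atoms that are unifiable with another atom, and let $\ell=|U|$.

Suppose that $\alpha,\beta$ are mergeable but not unifiable. The equations $\alpha[i]=\beta[i]$ link two distinct constants $c,d$, but no single equation does so. Hence there are two equations, $c=x$ and $x=d$, for a variable $x$. Since $R(x,x)$ and $R(c,d)$ are not mergeable, the pair has the form $\{R(c,x),R(x,d)\}$. In particular, $\alpha$ and $\beta$ have the same variables. It follows that $B(\alpha)\subseteq\mathrm{vars}(\alpha)\cup U$ for every atom $\alpha$, and so $\mathrm{jw}(q)\le\mathrm{fhw}(q)+\ell$.

Now let $g\sqsubseteq h$ and $g(x)\ne h(x)$. We show that $g(x)\in h(U)$. Choose an atom $\alpha$ containing $x$ and an atom $\beta$ with $g(\alpha)=h(\beta)$; necessarily $\beta\neq\alpha$. If they are unifiable, we are done.

Otherwise, up to exchanging the two positions, $\alpha=R(c,x)$ and $\beta=R(x,d)$, so $h(x)=c$ and $g(x)=d$. We have $g(\beta)=R(d,d)=h(\delta)$ for some $\delta\in N(\beta)$. This atom does not contain $x$, because $h(x)\ne d$. By the preceding analysis, $\delta$ is distinct from $\beta$ and unifiable with it. Thus $d\in U$, and $g(x)=h(d)\in h(U)$.

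Consequently $\mathrm{amb}(q)\le(\ell+1)^2$, and Theorem 8 applies. ∎

## 5 Lower Bounds

### 5.1 The Role of Joint Width

The acyclic queries of Theorem 4 have ambiguity at most $4$ by (1). Unless FP = #P, joint width therefore cannot be replaced by hypertree width in Theorem 8. We now show that the third case of Corollary 17 is optimal among subgraph-closed restrictions on the self-join graph. The phenomenon resembles subgraph counting, whose complexity depends on the treewidth of the quotients of the pattern [CDM17].

**Theorem 19.** *Let $\mathcal G$ be a recursively enumerable class of graphs closed under isomorphism and subgraphs. Let $\mathcal C$ be the class of constant-free CQs $q$ with $G_q\in\mathcal G$.*

1. *If $\mathcal G$ has bounded treewidth, then $\mathcal C$ is tractable.*
2. *Otherwise, counting minimal supports on $\mathcal C$ is #W[1]-hard when parameterized by the query size. This holds even for acyclic queries of arity at most $2$ in which each relation name occurs at most twice.*

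*Proof.* The first item follows from Corollary 17. For the second, we use the theorem of Dalmau and Jonsson [DJ04]: counting homomorphisms from a recursively enumerable class of bounded-arity structures of unbounded treewidth is #W[1]-hard, parameterized by the source structure. We apply it to planar graphs $W$ of maximum degree at most $3$. Let the target be a symmetric relation $F\subseteq\Delta^2$.

Subdivide every edge of $W$ twice. The resulting graph is planar, so it is a minor of every graph of sufficiently large treewidth [RS86]. As its degree is at most $3$, it is also a topological minor of every such graph. Hence $\mathcal G$ contains a subdivision $H$ of $W$ in which every edge is subdivided at least twice. We find $H$ by enumerating $\mathcal G$, in time depending only on $W$.

Orient each edge $e$ of $W$ as $(u_e,v_e)$, and write its path in $H$ as
$$u_e=p_{e,0},\ p_{e,1},\dots,p_{e,s_e},\ z_e,\ v_e\qquad(s_e\ge1).$$
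The query $q$ has an atom $U_v(v)$ for each vertex $v$ of $W$. For each edge $e$, it has the atoms
$$E_e(p_{e,0},p_{e,1}),\quad I_{e,i}(p_{e,i},p_{e,i+1})\ \ (1\le i<s_e),\quad A_e(p_{e,s_e}),\ A_e(z_e),\quad A'_e(z_e),\ A'_e(v_e).$$
The binary atoms form a forest, each relation name occurs at most twice, and $G_q=H$.

For $m\ge|\Delta|$, choose a set $\Delta_m\supseteq\Delta$ of size $m$. The database $D_m$ interprets $U_v$ as $\Delta$, $E_e$ as $F$, $I_{e,i}$ as equality on $\Delta$, and both $A_e$ and $A'_e$ as $\Delta_m$. A homomorphism $h$ then consists of:

- a map $f:V(W)\to\Delta$;
- for each edge $e$, a value $c_e=h(p_{e,s_e})$ with $(f(u_e),c_e)\in F$;
- for each edge $e$, an arbitrary value $h(z_e)\in\Delta_m$.

We have $g\sqsubseteq h$ exactly when $g$ agrees with $h$ outside the variables $z_e$ and, for every $e$,
$$g(z_e)\in\{c_e,h(z_e)\}\cap\{h(z_e),f(v_e)\}.$$
Thus $g(z_e)$ can differ from $h(z_e)$ exactly when $c_e=f(v_e)\ne h(z_e)$. Such a change removes the fact $A_e(h(z_e))$ from the image. The minimal supports therefore correspond bijectively to the homomorphisms that satisfy $h(z_e)=c_e$ whenever $c_e=f(v_e)$. Hence
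$$\#^{\rm ms}_q(D_m)=\sum_{f,(c_e)_e}m^{|\{e\,:\,c_e\ne f(v_e)\}|}.$$
This is a polynomial in $m$ of degree at most $|E(W)|$. Its constant term is the number of homomorphisms from $W$ to $(\Delta,F)$, and we recover it by interpolation from $|E(W)|+1$ oracle calls. ∎

### 5.2 The Role of Ambiguity

Placing facts inside the query hides the values of some variables from the image, and so simulates projection. The next result exploits the source of hardness identified by Pichler and Skritek for queries with a single existential variable [PS13].

**Proposition 20.** *Counting minimal supports is #P-hard for CQs of joint width $1$ and arity at most $2$.*

*Proof.* Given a graph $(V,E)$, let $\Gamma$ contain all facts $C_v(e,c)$ with $v\in V$, $e\in E$ and $c\in\{0,1\}$, except those with $v\in e$ and $c=1$. Put
$$q=\Gamma\cup\{C_v(z,y_v),U_v(y_v):v\in V\},\qquad D=\Gamma\cup\{U_v(0),U_v(1):v\in V\}.$$
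The bags $\{z,y_v\}$, arranged along a path, give joint width $1$.

The image of a homomorphism $h$ is $\Gamma\cup\{U_v(h(y_v)):v\in V\}$. All images have the same size, so they are all minimal. They correspond to the maps $V\to\{0,1\}$ that vanish on both ends of some edge. Thus $2^{|V|}-\#^{\rm ms}_q(D)$ is the number of vertex covers. ∎

A refinement of this construction matches the exponent of Theorem 9. Recall that under the Exponential Time Hypothesis (ETH), $K$-cliques in $n$-vertex graphs cannot be detected in time $f(K)\,n^{o(K)}$ for any computable $f$ [CHKX06].

**Theorem 21.** *For all integers $k,a\ge1$, counting the $ka$-cliques of a graph $G$ reduces to counting minimal supports on $2^a-1$ instances. Each instance can be built in time polynomial in $k$, $a$ and $|G|$, together with a joint decomposition of width at most $k$ and ambiguity at most $a+1$.*

*Consequently, under ETH, the bound in Theorem 9 cannot be replaced by $f(k,a)\,n^{o(ka)}$ for any computable $f$, even for $k=1$.*

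*Proof.* Let $G=(V,E)$ and $\Lambda=\{1,\dots,a\}\times\{1,\dots,k\}$. For $p\le a$, let $A_p$ be the set of tuples $(v_\lambda)_{\lambda\in\Lambda}\in V^\Lambda$ in which, for every $i\le k$, the vertex $v_{(p,i)}$ is adjacent to all $v_\lambda$ with $\lambda\ne(p,i)$. Then
$$(ka)!\cdot\#\{ka\text{-cliques of }G\}=\Big|\bigcap_{p\le a}A_p\Big|=\sum_{\emptyset\ne J\subseteq\{1,\dots,a\}}(-1)^{|J|+1}\Big|\bigcup_{p\in J}A_p\Big|.$$
It suffices to express the size of each union as a number of minimal supports.

Fix $J$. For $i,j\le k$ and $\lambda\in\Lambda$, let $\Gamma$ contain the facts $C_{i,j,\lambda}(p,u,u',v)$ with $p\in J$ and $u,u',v\in V$ such that

- $u=v$, if $\lambda=(p,i)$;
- $\{u,v\}\in E$, if $\lambda\ne(p,i)$.

Using variables $z$, $x_i$ and $y_\lambda$, define
$$q=\Gamma\cup\{C_{i,j,\lambda}(z,x_i,x_j,y_\lambda)\}_{i,j,\lambda}\cup\{U_\lambda(y_\lambda)\}_\lambda,\qquad D=\Gamma\cup\{U_\lambda(v):\lambda\in\Lambda,\ v\in V\}.$$
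A valuation $h$ is a homomorphism exactly when $p=h(z)$ lies in $J$, $h(x_i)=h(y_{(p,i)})$ for all $i$, and $(h(y_\lambda))_\lambda\in A_p$. Its image is $\Gamma\cup\{U_\lambda(h(y_\lambda))\}_\lambda$. All images have the same size, so $\#^{\rm ms}_q(D)=|\bigcup_{p\in J}A_p|$.

The bags $\{z,x_1,\dots,x_k,y_\lambda\}$, arranged along a path, contain all atoms and all blocks. Each bag is covered by $k$ atoms.

To bound the ambiguity, let $h$ be any valuation, and let $g\sqsubseteq h$ with $g\ne h$. The $U$-atoms force $g$ and $h$ to agree on every $y_\lambda$, so they differ on the pair $(z,x_j)$ for some $j$. For this $j$ and all $i,\lambda$, the $g$-image of $C_{i,j,\lambda}(z,x_i,x_j,y_\lambda)$ differs from its $h$-image, and must therefore lie in $\Gamma$. Hence $p=g(z)\in J$, and taking $\lambda=(p,i)$ gives $g(x_i)=h(y_{(p,i)})$ for every $i$. Thus $g$ is determined by $p$, and at most $a+1$ valuations satisfy $g\sqsubseteq h$.

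An algorithm running in time $f(k,a)\,n^{o(ka)}$ would now count $K$-cliques in time $f'(K)\,|G|^{o(K)}$ for a computable $f'$, by taking $k=1$ and $a=K$. This contradicts ETH. ∎

## 6 Discussion

We have shown that WSMS measures with polynomial-time weights remain tractable with arbitrarily many self-joins, provided that joint width and ambiguity are bounded. Unless FP = #P, neither bound can be removed, and under ETH the dependence of the exponent on the decomposition is optimal. These conditions are sufficient, but they do not characterize all tractable classes. For example, the queries $\{R(x,y_i):i\le m\}$ have unbounded joint width and are all equivalent to a single atom.

Several questions remain. Theorem 4 and Corollary 18 leave the unifiable variant of the original theorem open in arity three. The proof of Theorem 8 loses a polynomial factor in the width when it computes a decomposition, and it would be useful to search directly for decompositions of small ambiguity. Finally, the original theorem has been applied to queries with negation [BFL26a], and a related width has been used for ontology-mediated queries [BFL26b]. It is natural to ask whether the global bounds in those settings can also be made local.
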